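\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic,algorithm}
\usepackage{cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}{Assumption}

\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\tol}{\varepsilon_{\rm tol}}
\newcommand{\Prob}{\mathbb{P}}

\title{A counting proof of finite termination for the $Q$-Benders algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal $Q$-function of a control problem with a known model can be approximated from below by generalized Benders cuts. Warrington's $Q$-Benders algorithm makes each cut at a state drawn at random from a finite list, and at the input that the current approximation prefers there. His main theorem states that, under strong duality, compactness and Lipschitz assumptions, the algorithm almost surely meets any positive Bellman error tolerance after finitely many iterations. This paper gives a short, self-contained proof by counting. The proof uses no volume estimate, potential function or uniform convergence argument, and it does not need the sign of the Bellman error. It also bounds the expected number of iterations.
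\end{abstract}

\section{Introduction}

A $Q$-function assigns a long-run cost to each state-input pair, so that a controller can choose its input by a single minimization. In continuous spaces the optimal $Q$-function can seldom be computed. When a model is known, one can instead build a lower bound from cuts, as in generalized Benders decomposition \cite{geoffrion} and dual dynamic programming (DDP) \cite{pereira}. This was done for infinite-horizon value functions in \cite{gddp}, for $Q$-functions by Warrington \cite{warrington}, and later for hybrid systems in \cite{menta}.

The main result of \cite{warrington}, Theorem IV.4, says that the policy-driven version of the algorithm stops with probability $1$. Its proof rests on three lemmas, one of them adapted from \cite{gddp}, and argues by contradiction that too much volume would be cut from a region above the approximation. Two of its steps need further justification. First, the input sets are only assumed compact, so the region may have no volume at all. Second, the error at each state is shown to vanish along the iterations at which that state is drawn, whereas the stopping test needs all the errors to be small at once.

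We know of no other proof of this theorem, but related algorithms have been analysed in several ways. Convergence proofs for DDP often pass through uniform convergence of the approximations \cite{girardeau,akian}. The closest recent work is that of Lecl\`ere \cite{leclere}, who builds on analyses of real-time dynamic programming to bound the expected number of bad iterations of stochastic DDP. He sums the approximation over a volume or a finite net, bounds this potential using a Lipschitz envelope, and estimates its conditional expected increase. He also points out that volume estimates can fail on general compact sets.

In this paper we track only a number that the algorithm already computes, the minimum of the approximation at the drawn state. If a cut removes a large error and the policy later returns to a nearby input, this minimum must have risen. As it is bounded, only finitely many cuts remove a large error. Both ingredients of the proof are borrowed. Comparing two nearby trial points through the earlier cut is the classical argument of Kelley \cite{kelley}, used also in \cite{geoffrion} and made quantitative in \cite[Prop.~1]{lan}. Bounding from below the chance that a random draw is a useful one is also standard; see for example \cite{lan}. Our contribution is to show that these two steps are enough for the full theorem.

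Section \ref{sec:problem} states the control problem, and Section \ref{sec:cuts} defines the cuts and proves that they are lower bounds. Section \ref{sec:alg} recalls the algorithm and proves the theorem. Section \ref{sec:examples} gives two examples, which the proof does not use, and Section \ref{sec:conclusion} concludes.

\section{Problem statement} \label{sec:problem}

\subsection{Infinite-horizon control problem}

The setting is that of \cite{warrington}. We are given sets $\X \subseteq \mathbb{R}^{n_x}$ and $\U \subseteq \mathbb{R}^{n_u}$, dynamics $f : \X \times \U \to \X$, a stage cost $\ell : \X \times \U \to [0,\infty)$, constraints $h : \X \times \U \to \mathbb{R}^{n_c}$, and a discount factor $\gamma \in (0,1]$. Write $\U(x) := \{u \in \U : h(x,u) \le 0\}$. The optimal value function is
\begin{equation} \label{eq:V}
V^\star(x) := \inf \sum_{t=0}^\infty \gamma^t \ell(x_t,u_t) \in [0,\infty] \, ,
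\end{equation}
where the infimum is over sequences with $x_0 = x$, $u_t \in \U(x_t)$ and $x_{t+1} = f(x_t,u_t)$. Throughout, $\inf \emptyset = +\infty$.

\subsection{$Q$-functions}

The optimal $Q$-function is
\begin{equation} \label{eq:Q}
Q^\star(x,u) = \ell(x,u) + \gamma V^\star(f(x,u)) \, .
\end{equation}
Separating the first input from the others in \eqref{eq:V} gives
\begin{equation} \label{eq:VQ}
V^\star(x) = \inf_{u \in \U(x)} Q^\star(x,u) \, .
\end{equation}
For a function $Q : \X \times \U \to [0,\infty)$, the Bellman operator\footnote{The factor $\gamma$ is left out of equations (3) and (4) of \cite{warrington}. It is present in problem (9) there, which is the one the algorithm solves.} and the Bellman error are
\begin{align}
\T Q(x,u) &:= \ell(x,u) + \gamma \inf_{u' \in \U(f(x,u))} Q(f(x,u),u') \, , \\
\varepsilon(x,u;Q) &:= \T Q(x,u) - Q(x,u) \, .
\end{align}

\section{Benders cuts} \label{sec:cuts}

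\subsection{The one-stage problem and its dual}

The approximations of $Q^\star$ have the form
\begin{equation} \label{eq:max}
Q_I := \max\{q_0,\ldots,q_I\} \, , \qquad q_0 := \ell \, .
\end{equation}
At a pair $(\hat x,\hat u)$, the number $\T Q_I(\hat x,\hat u)$ is the value of
\begin{equation} \label{eq:primal}
\begin{aligned}
\inf_{x' \in \X,\, u' \in \U,\, \alpha \in \mathbb{R}} \quad & \ell(\hat x,\hat u) + \gamma \alpha \\
\text{s.~t.} \quad & x' = f(\hat x,\hat u) \, , \quad h(x',u') \le 0 \, , \\
& q_i(x',u') \le \alpha \, , \quad i = 0,\ldots,I \, .
\end{aligned}
\end{equation}
Its Lagrangian dual is
\begin{equation} \label{eq:dual}
\begin{aligned}
\sup_{\nu,\mu,\lambda} \quad & \ell(\hat x,\hat u) + \nu^\top f(\hat x,\hat u) + \xi(\nu,\mu,\lambda) \\
\text{s.~t.} \quad & \mu \ge 0 \, , \quad \lambda \ge 0 \, , \quad \lambda_0 + \cdots + \lambda_I = \gamma \, ,
\end{aligned}
\end{equation}
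where $\xi(\nu,\mu,\lambda)$ is the infimum over $(x',u') \in \X \times \U$ of
\begin{equation} \label{eq:xi}
-\nu^\top x' + \mu^\top h(x',u') + \sum_{i=0}^I \lambda_i q_i(x',u') \, .
\end{equation}

\subsection{Generalized Benders cut}

An optimal solution $(\nu,\mu,\lambda)$ of \eqref{eq:dual} defines the \emph{cut at $(\hat x,\hat u)$},
\begin{equation} \label{eq:cut}
q_{I+1}(x,u) := \ell(x,u) + \nu^\top f(x,u) + \xi(\nu,\mu,\lambda) \, .
\end{equation}
We say that \emph{strong duality} holds at $(\hat x,\hat u)$ if the supremum in \eqref{eq:dual} is attained and equals the value of \eqref{eq:primal}. In terms of the cut, this equality reads
\begin{equation} \label{eq:tight}
q_{I+1}(\hat x,\hat u) = \T Q_I(\hat x,\hat u) \, .
\end{equation}
The term is used in the same way in \cite[Lemma III.3]{warrington}, and Section \ref{sec:examples} shows that attainment cannot be left out.

We need one further fact about cuts. It is Lemma III.1 of \cite{warrington}, and we prove it here by substitution.

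\begin{lem} \label{lem:valid}
If $q_1,q_2,\ldots$ are generated by \eqref{eq:cut}, then $0 \le Q_I \le Q^\star$ for every $I$.
\end{lem}
\begin{proof}
We have $Q_I \ge \ell \ge 0$, and $Q_0 = \ell \le Q^\star$ by \eqref{eq:Q}. Suppose $Q_I \le Q^\star$. Evaluating \eqref{eq:xi} at $x' = f(x,u)$ and any $u' \in \U(x')$ gives
\[
\nu^\top f(x,u) + \xi(\nu,\mu,\lambda) \le \sum_{i=0}^I \lambda_i q_i(x',u') \le \gamma Q^\star(x',u') \, .
\]
Take the infimum over $u'$ and add $\ell(x,u)$. By \eqref{eq:VQ} and \eqref{eq:Q}, this yields $q_{I+1} \le Q^\star$, and hence $Q_{I+1} \le Q^\star$.
\end{proof}

\section{Termination of the $Q$-Benders algorithm} \label{sec:alg}

\subsection{Algorithm and assumptions}

Algorithm \ref{alg} is Variant B of the method in \cite{warrington}. Here $\pi(x;Q)$ denotes a chosen minimizer of $Q(x,\cdot)$ over $\U(x)$. Ties between minimizers, or between dual solutions, may be broken by any rule based on the past. Let $\tau$ be the value of $I$ at which the algorithm returns, with $\tau = \infty$ if it never does.

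\begin{algorithm}[t]
\caption{$Q$-Benders with policy-driven inputs \cite{warrington}}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE states $x_1,\ldots,x_M \in \X$, tolerance $\tol > 0$
\STATE $q_0 \gets \ell$
\FOR{$I = 0,1,2,\ldots$}
\STATE $Q_I \gets \max\{q_0,\ldots,q_I\}$
\STATE $u_m^I \gets \pi(x_m;Q_I)$ for $m = 1,\ldots,M$
\IF{$\varepsilon(x_m,u_m^I;Q_I) \le \tol$ for all $m$}
\RETURN $Q_I$
\ENDIF
\STATE Draw $m$ uniformly from $\{1,\ldots,M\}$, independently of the past
\STATE $q_{I+1} \gets$ the cut \eqref{eq:cut} at $(x_m,u_m^I)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The following are assumed for each $m = 1,\ldots,M$.

\begin{ass} \label{ass:finite}
$Q^\star(x_m,\cdot)$ is finite somewhere on $\U(x_m)$. Equivalently, by \eqref{eq:VQ}, $V^\star(x_m) < \infty$.
\end{ass}

\begin{ass} \label{ass:compact}
$\U(x_m)$ is compact.
\end{ass}

\begin{ass} \label{ass:cuts}
In every run of the algorithm:
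\begin{itemize}
\item[(i)] strong duality holds at $(x_m,u_m^I)$ in each iteration $I$;
\item[(ii)] the functions $q_i(x_m,\cdot)$, $i \ge 0$, share a Lipschitz constant $L_m$ on $\U(x_m)$, which may depend on the run.
\end{itemize}
\end{ass}

These are the three assumptions of \cite{warrington}, except that we do not require $f(x_m,\cdot)$ to be Lipschitz. They make each step well defined. The input $u_m^I$ exists because $Q_I(x_m,\cdot)$ is continuous on a non-empty compact set. Both sides of \eqref{eq:tight} are finite because $\xi < +\infty$ and $\T Q_I \ge 0$, so the cut is real-valued and \eqref{eq:primal} is feasible. The listing in \cite{warrington} checks feasibility and dual attainment before adding a cut. Under the assumptions this check always succeeds, so we have omitted it.

\subsection{Finite termination}

\begin{thm}[Finite termination; {\cite[Thm.~IV.4]{warrington}}] \label{thm:main}
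Under Assumptions \ref{ass:finite}--\ref{ass:cuts}, $\Prob(\tau < \infty) = 1$ for every $\tol > 0$.
\end{thm}

\begin{proof}
Call iteration $I$ \emph{productive} if $\tau > I$ and the index $m$ drawn in it satisfies $\varepsilon(x_m,u_m^I;Q_I) > \tol$.

\emph{Counting.} Fix a run and an index $m$, and put $v_I := Q_I(x_m,u_m^I)$. As $u_m^I$ is a minimizer, Lemma \ref{lem:valid} and \eqref{eq:VQ} give $0 \le v_I \le V^\star(x_m)$. Split the compact set $\U(x_m)$ into finitely many cells, say $K_m$, such that $L_m \|u - u'\| \le \tol/2$ whenever $u$ and $u'$ lie in the same cell. If productive iterations $I < J$ both draw $m$, and $u_m^I$ and $u_m^J$ lie in the same cell, then
\begin{align*}
v_J &\ge q_{I+1}(x_m,u_m^J) && \text{by \eqref{eq:max}} \\
&\ge q_{I+1}(x_m,u_m^I) - \tol/2 && \text{by Assumption \ref{ass:cuts}(ii)} \\
&= \T Q_I(x_m,u_m^I) - \tol/2 && \text{by \eqref{eq:tight}} \\
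&> v_I + \tol/2 && \text{as $I$ is productive.}
\end{align*}
Each cell therefore receives at most $1 + 2V^\star(x_m)/\tol$ productive iterations. The total number $N$ of productive iterations in the run thus satisfies
\begin{equation} \label{eq:N}
N \le \sum_{m=1}^M K_m \left( 1 + \frac{2V^\star(x_m)}{\tol} \right) < \infty \, .
\end{equation}

\emph{Sampling.} Let $A_I$ be the event that iteration $I$ is productive. The event $\tau > I$ and the $M$ errors of iteration $I$ are determined before its draw. On that event at least one error exceeds $\tol$, and its index is drawn with probability $1/M$. Hence
\begin{equation} \label{eq:draw}
\Prob(\tau > I) \le M \, \Prob(A_I) \, .
\end{equation}
By \eqref{eq:N}, the indicator of $A_I$ is eventually $0$ in every run. So $\Prob(A_I) \to 0$ by bounded convergence, and \eqref{eq:draw} gives $\Prob(\tau = \infty) = 0$.
\end{proof}

\subsection{Expected number of iterations}

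The same two inequalities give an iteration bound, which \cite{warrington} does not provide.

\begin{cor} \label{cor:mean}
Suppose Assumptions \ref{ass:finite}--\ref{ass:cuts} hold with constants $L_m$ that do not depend on the run. Then, with $K_m$ as above,
\[
\mathbb{E}[\tau] \le M \sum_{m=1}^M K_m \left( 1 + \frac{2V^\star(x_m)}{\tol} \right) .
\]
\end{cor}
\begin{proof}
Summing \eqref{eq:draw} over $I \ge 0$ gives $\mathbb{E}[\tau] \le M \, \mathbb{E}[N]$. Now apply \eqref{eq:N}, using the same cells in every run.
\end{proof}

If $\U(x_m)$ lies in a cube of side $D_m$ and $L_m$ refers to the maximum norm, a regular grid gives $K_m \le (1 + 2L_m D_m/\tol)^{n_u}$. The bound is then of order $\tol^{-(n_u+1)}$. This is the order obtained for stochastic DDP in \cite{leclere}, with the input dimension in place of the state dimension.

The argument also covers Variant A \cite[Thm.~IV.2]{warrington}, in which each input $u_m$ is fixed in advance, strong duality holds at $(x_m,u_m)$, and $Q^\star(x_m,u_m) < \infty$. One uses the single cell $\{u_m\}$ and the bound $v_I \le Q^\star(x_m,u_m)$.

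\section{Examples} \label{sec:examples}

The first example shows why the proof needs its sampling step. The second shows why strong duality must include attainment.

\subsubsection*{Cyclic selection}

It is not enough that every index is selected infinitely often. Take $\X = \mathbb{R}$, $\U = [-1,1]$, $f(x,u) = u$, $\ell(x,u) = |x|$, $h(x,u) = -u$, $\gamma = 1$, and two distinct states $x_1, x_2$. Then $\U(x) = [0,1]$ and $V^\star(x) = |x|$. Problem \eqref{eq:primal} is always polyhedral, feasible and bounded, and $\xi$ is finite only if $|\nu| \le 1$. Thus Assumptions \ref{ass:finite}--\ref{ass:cuts} hold with $L_m = 1$.

Suppose $Q_I(x,u) = |x|$ for all $u \in [0,1]$, as is the case for $I = 0$. Then every feasible input $u$ is a minimizer, and its Bellman error is $u$. At $u = 0$ the multipliers $\nu = -(I+1)/(I+2)$, $\mu = 0$, $\lambda = (1,0,\ldots,0)$ are optimal. Their cut $|x| + \nu u$ changes $Q_I$ only where $u < 0$, so the supposition persists.

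The functions $Q_I$ obtained in this way are all different. We may therefore let $\pi$ return $0$ at $x_1$ and $1$ at $x_2$ for even $I$, and the reverse for odd $I$. Along the index sequence $1,2,1,2,\ldots$ the selected error is always $0$ and the other is always $1$, so the algorithm never stops if $\tol < 1$. Under random selection this sequence has probability $0$.

\subsubsection*{Unattained dual optimum}

Take $\X = \U = [0,1]$, $f \equiv 0$, $h \equiv 0$, $\ell(x,u) = 1 - \sqrt{x}$ and $\gamma = 1/2$. Then $V^\star \le 2$, and $\varepsilon(x,u;Q_0) = 1/2$ everywhere. For $I = 0$,
\[
\xi = \inf_{0 \le x' \le 1} \left\{ -\nu x' + \tfrac{1}{2}\big(1 - \sqrt{x'}\big) \right\} .
\]
This is less than $1/2$ for every $\nu$, and at least $1/2 - 1/(16|\nu|)$ for $\nu < 0$. There is no duality gap, but there are no optimal multipliers either. The algorithm of \cite{warrington} then never adds a cut, and never stops if $\tol < 1/2$, although all its other hypotheses hold.

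\section{Conclusion} \label{sec:conclusion}

Finite termination of the $Q$-Benders algorithm follows from two facts. A run contains only finitely many productive iterations, and each iteration before termination is productive with probability at least $1/M$. The argument applies to all compact input sets, with or without discounting. Like the original theorem, it controls the Bellman error at the tested pairs, and does not bound the distance from $Q_I$ to $Q^\star$.

The bound of Corollary \ref{cor:mean} grows quadratically with $M$, whereas the iteration counts reported in \cite{warrington} grow roughly linearly. It would be useful to know which problem structure accounts for the difference.

\begin{thebibliography}{10}

\bibitem{akian}
M.~Akian, J.-P.~Chancelier, and B.~Tran.
A stochastic algorithm for deterministic multistage optimization problems.
arXiv:1810.12870, 2018.

\bibitem{geoffrion}
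A.~M.~Geoffrion.
Generalized Benders decomposition.
\emph{Journal of Optimization Theory and Applications}, 10(4):237--260, 1972.

\bibitem{girardeau}
P.~Girardeau, V.~Lecl\`ere, and A.~B.~Philpott.
On the convergence of decomposition methods for multistage stochastic convex programs.
\emph{Mathematics of Operations Research}, 40(1):130--145, 2015.

\bibitem{kelley}
J.~E.~Kelley, Jr.
The cutting-plane method for solving convex programs.
\emph{Journal of the Society for Industrial and Applied Mathematics}, 8(4):703--712, 1960.

\bibitem{lan}
G.~Lan.
Complexity of stochastic dual dynamic programming.
arXiv:1912.07702, 2019.

\bibitem{leclere}
V.~Lecl\`ere.
SDDP has polynomial iteration complexity in the horizon.
arXiv:2610.12713, 2026.

\bibitem{menta}
S.~Menta, J.~Warrington, J.~Lygeros, and M.~Morari.
Learning solutions to hybrid control problems using Benders cuts.
In \emph{Learning for Dynamics and Control}, PMLR 120:118--126, 2020.

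\bibitem{pereira}
M.~V.~F.~Pereira and L.~M.~V.~G.~Pinto.
Multi-stage stochastic optimization applied to energy planning.
\emph{Mathematical Programming}, 52:359--375, 1991.

\bibitem{warrington}
J.~Warrington.
Learning continuous $Q$-functions using generalized Benders cuts.
arXiv:1902.07664, 2019.

\bibitem{gddp}
J.~Warrington, P.~N.~Beuchat, and J.~Lygeros.
Generalized dual dynamic programming for infinite horizon problems in continuous state and action spaces.
arXiv:1711.07222, 2017.

\end{thebibliography}

\end{document}
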